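\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Approximation theorem for Lorentzian length spaces\\ and sub-Lorentzian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

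\begin{abstract}
We describe the Gromov--Hausdorff limits of compact slabs of smooth globally hyperbolic spacetimes. Consider a compact Lorentzian metric space in which each point lies in the closure of its chronological future, and of its chronological past, whenever that set is non-empty. We prove that it is a limit of slabs of any prescribed dimension at least three, with varying topology, if and only if it is connected and has longest paths. Without the assumption on points there is a further obstruction, and we characterize all limits by Kneser's property of connected funnels. For a fixed Cauchy surface of dimension at least three, we determine which smooth slabs occur as limits. Finally, in dimension at least three, every sub-Lorentzian distance with non-zero cones covered by the existence theorem of Lokutsievskiy and Podobryaev is a pointwise limit of globally hyperbolic Lorentzian distances on the same manifold.
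\end{abstract}

\section{Problem statement}

Let $g$ be a smooth time-oriented metric of signature $(1,n)$ on a manifold $M$. A Lipschitz curve is \emph{admissible} if its velocity lies in the future cone almost everywhere. We write $\dist_g(a,b)$ for the supremum of the lengths of admissible curves from $a$ to $b$, with $\sup\varnothing=-\infty$, and put $d_g=\max(\dist_g,0)$.

\begin{definition}
Let $\Sigma$ be a closed connected manifold of positive dimension. A \emph{slab over $\Sigma$} is the product of a compact time interval and $\Sigma$, with a smooth Lorentzian metric for which all slices $\{t\}\times\Sigma$ are spacelike. It is time-oriented by $dt$.
\end{definition}

Slabs are globally hyperbolic, so longest curves exist in them~\cite{bee}. Lokutsievskiy and Podobryaev~\cite{lp} showed that the existence of longest curves has little to do with quadratic forms. Given a suitable time function, it holds for upper semicontinuous fields of convex cones and anti-norms. It is also the basic requirement in the synthetic theories~\cite{ks,ms}, where there is no manifold at all. We ask how far these generalizations are from smooth Lorentzian geometry.

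\begin{definition}\label{def:space}
A \emph{space} is a non-empty compact metrizable set $X$ with a continuous function $d:X\times X\to[0,\infty)$. It is \emph{distinguishing} if the pseudometric
\[
\rho_d(x,y)=\max_{z\in X}\max\big\{|d(x,z)-d(y,z)|,\ |d(z,x)-d(z,y)|\big\}
\]
is a metric. The quotient of $X$ by the relation $\rho_d=0$ is the \emph{reduction} of $X$. Spaces $(X_k,d_k)$ \emph{converge} to $(X,d)$ if there are numbers $\eps_k\to0$ and maps $\pi_k:X_k\to X$, not necessarily continuous, such that $\pi_k(X_k)$ is $\eps_k$-dense for $\rho_d$ and
\[
|d_k(a,b)-d(\pi_ka,\pi_kb)|\le\eps_k\qquad\text{for all }a,b\in X_k.
\]
\end{definition}

This is the Lorentzian Gromov--Hausdorff convergence of Minguzzi and Suhr~\cite{ms}, which goes back to Noldus~\cite{noldus1} and M\"uller~\cite{muller}. It depends only on the reduction of $X$.

The question studied in this article is the following: \emph{which spaces are limits of slabs?}

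In Riemannian geometry the answer is simple. A compact length space is close to a graph, and a graph is close to a surface~\cite{cassorla}. This argument does not carry over. A slab has the same Cauchy surface at all times, so it cannot branch along a causal graph. Moreover, the admissible curves issuing from a point form a connected family. We call this \emph{Kneser's property}, after the classical theorem on solution funnels.

We show that Kneser's property is the only obstruction beyond connectedness and the existence of longest paths (Theorem~\ref{th:closure}). The obstruction does occur (Example~\ref{ex:rectangles}), but it vanishes under a standard non-degeneracy assumption (Theorem~\ref{th:main}). Section~\ref{sec:fixed} treats a prescribed Cauchy surface, and Section~\ref{sec:sub} treats the sub-Lorentzian structures of~\cite{lp}.

\section{Causal spaces}

\begin{definition}
A \emph{causal space} is a space $(X,d)$ with a closed partial order $\le$ such that $d(x,y)>0$ implies $x\le y$, and
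\[
d(x,z)\ge d(x,y)+d(y,z)\qquad\text{whenever }x\le y\le z.
\]
Its future and past boundaries are $X^+=\{x \mid d(x,\cdot)\equiv0\}$ and $X^-=\{x \mid d(\cdot,x)\equiv0\}$.
\end{definition}

If $x\le y$ in a causal space, then
\begin{equation}\label{eq:mon}
d(x,\cdot)\ge d(y,\cdot),\qquad d(\cdot,x)\le d(\cdot,y).
\end{equation}
In particular, a point above a point of $X^+$ lies in $X^+$.

A \emph{compact Lorentzian metric space}~\cite{ms} is a distinguishing space in which the reverse triangle inequality holds whenever $d(x,y)>0$ and $d(y,z)>0$. We regard it as a causal space by taking~\eqref{eq:mon} as the definition of $x\le y$.

Every causal space has a continuous strictly increasing function $T:X\to[0,1]$. Indeed, if $y\not\le x$, some continuous non-decreasing function $X\to[0,1]$ is larger at $y$ than at $x$~\cite{nachbin}. Countably many such functions serve all pairs, and we take a weighted sum. Fix $T$ and a metric $\rho\ge\rho_d$ inducing the topology of $X$. Then $d$ is $1$-Lipschitz in each variable. By compactness,
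\begin{equation}\label{eq:small}
\sup\{\rho(x,y) \mid x\le y,\ T(y)-T(x)\le\delta\}\to0\qquad\text{as }\delta\to0.
\end{equation}

A \emph{path} is a non-empty compact connected totally ordered subset $\gamma\subset X$. The function $T$ maps it homeomorphically onto a segment or a point. For $t\in\R$, let $\gamma(t)$ be the point of $\gamma$ where $|T-t|$ is least. Paths form a compact set in the Hausdorff metric. The point $\gamma(t)$ is continuous in $(\gamma,t)$, being the unique minimizer. Hence the same topology on paths is given by
\[
\rho(\gamma,\gamma')=\max_t\rho(\gamma(t),\gamma'(t)).
\]
The \emph{funnel} $\PP^+(x)$ is the compact set of paths that start at $x$ and end on $X^+$. The funnel $\PP^-(x)$ consists of the paths that start on $X^-$ and end at $x$.

\begin{definition}
Let $X$ be a causal space.
\begin{enumerate}
\item[(1)] A path is \emph{longest} if $d(u,w)=d(u,v)+d(v,w)$ for all its points $u\le v\le w$. The space \emph{has longest paths} if there is one from $x$ to $y$ whenever $d(x,y)>0$.
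\item[(2)] The space is \emph{approximating} if every $x\notin X^+$ is a limit of points $y$ with $d(x,y)>0$, and every $x\notin X^-$ is a limit of points $y$ with $d(y,x)>0$.
\item[(3)] It is a \emph{Kneser space} if it is connected, has longest paths, and all funnels $\PP^\pm(x)$ are non-empty and connected.
\end{enumerate}
\end{definition}

Condition (1) is the prelength property of~\cite{ms}. The term in (2) is adapted from~\cite{bgh}. For differential inclusions, connectedness of funnels is derived from convexity of the velocity sets~\cite[Ch.~2, \S\,7]{filippov}. Here continuity of the distance takes the place of convexity.

\begin{proposition}\label{prop:kneser}
A connected approximating causal space with longest paths is a Kneser space.
\end{proposition}

\begin{proof}
We consider $\PP^+(x)$; the other case is symmetric. Choose a path from $x$ whose endpoint has the largest value of $T$. This endpoint lies in $X^+$, since otherwise the path could be prolonged. So $\PP^+(x)\ne\varnothing$.

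Suppose that $\PP^+(x)$ is the disjoint union of non-empty compact sets $\mathcal A$ and $\mathcal B$. Consider the triples $(\alpha,\beta,z)$ in which $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ coincide up to their common point $z$. They form a compact set, which is non-empty because $z=x$ is allowed. Take a triple with the largest $T(z)$.

If $z\in X^+$, both paths can be shortened continuously to their common piece within $\PP^+(x)$, which is impossible. So $z\notin X^+$, and both paths continue beyond $z$.

Choose $y$ close to $z$ with $d(z,y)>0$, and a path $\omega\in\PP^+(y)$. By continuity, $d(a,y)>0$ for some $a\in\alpha$ with $a>z$. Let $\alpha'$ follow $\alpha$ up to $a$, then a path from $a$ to $y$, and then $\omega$. It coincides with $\alpha$ beyond $z$, so $\alpha'\in\mathcal A$ by maximality. In the same way we obtain $\beta'\in\mathcal B$. These two paths differ only between $z$ and $y$. By~\eqref{eq:small}, $\rho(\alpha',\beta')\to0$ as $y\to z$. But $\mathcal A$ and $\mathcal B$ are at a positive distance from each other.
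\end{proof}

A continuous surjection of compact metric spaces is \emph{monotone} if its fibers are connected. Preimages of connected sets under such a map are connected. Let $\PP$ be the set of all paths from $X^-$ to $X^+$.

\begin{lemma}\label{lem:fibers}
In a Kneser space, $\PP$ is connected. For each $t$, the non-empty fibers of the map $\PP\to X$, $\gamma\mapsto\gamma(t)$, are connected.
\end{lemma}

\begin{proof}
The compact set $\{(x,\gamma)\mid x\in\gamma\in\PP\}$ projects onto $X$ with fibers $\PP^-(x)\times\PP^+(x)$. Hence it is connected, and so is its projection $\PP$. A non-empty set $\{\gamma\mid\gamma(t)=x\}$ is homeomorphic to $\PP^-(x)\times\PP^+(x)$ if $T(x)=t$, to $\PP^-(x)$ if $T(x)<t$, and to $\PP^+(x)$ if $T(x)>t$.
\end{proof}

\begin{remark}\label{rem:slabs}
By standard causality theory~\cite{bee}, a slab with the function $d_g$ and its causal order is a connected, distinguishing, approximating causal space with longest paths. Thus it is a Kneser space. We take the time interval to be $[0,1]$ and $T=t$. The paths are then the images of admissible curves.

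The admissible vectors with $dt=1$ form ellipsoids. Using a partition of unity, write these as $\{W+\sum_{j=1}^m u_jY_j \mid |u|\le1\}$ with smooth vector fields $W,Y_j$. Let $\UU$ be the unit ball of $L^\infty([0,1],\R^m)$ with the weak-$*$ topology. It is compact, convex and metrizable. The trajectory through a point $a$ with control $u\in\UU$ depends continuously on $(a,u)$. In particular, the causal future and past $J^\pm(a)$ depend continuously on $a$ in the Hausdorff metric.
\end{remark}

\section{Approximation Theorem}

In both theorems of this section, the Cauchy surfaces of the approximating slabs may vary.

\begin{theorem}\label{th:main}
Let $n\ge2$. An approximating compact Lorentzian metric space is a limit of slabs of dimension $n+1$ if and only if it is connected and has longest paths.
\end{theorem}

\begin{theorem}\label{th:closure}
Let $n\ge2$. For a space $X$, the following conditions are equivalent.
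\begin{enumerate}
\item[\emph{(1)}] $X$ is a limit of slabs of arbitrary, possibly unbounded, dimensions.
\item[\emph{(2)}] $X$ is a limit of slabs of dimension $n+1$.
\item[\emph{(3)}] $X$ has the same reduction as some Kneser space.
\end{enumerate}
Moreover, let $X$ be a Kneser space with a finite Borel measure $\mu$. Then the slabs in \emph{(2)} and Borel maps $\pi_k$ can be chosen so that the images of the Lorentzian volumes converge weakly to $\mu$.
\end{theorem}

We first show that the word ``approximating'' cannot be dropped from Theorem~\ref{th:main}.

\begin{example}\label{ex:rectangles}
Consider the closed rectangles $A=I\times J$ in the square $\square=[0,1]^2$ that have a side of length $0$ or $1$. Let $X$ consist of the pairs $(s,A)$ with $|s|\le1$, where $A$ is a point if $s<0$ and $A=\square$ if $s>0$. Put $\delta(A,A')=\max_{p\in A}\min_{p'\in A'}|p-p'|$. Declare that $(s,A)\le(s',A')$ if $s'-s\ge\delta(A,A')$. For such pairs set
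\[
d\big((s,A),(s',A')\big)=\sqrt{(s'-s)^2-\delta(A,A')^2},
\]
and for other pairs set $d=0$. Since $\delta$ satisfies the triangle inequality, $X$ is a causal space.

It is distinguishing. Indeed, for $x=(s,A)$ we have $d(x,(1,\square))=1-s$. If $s=0$, then $p\in A$ exactly when $d((-1,p),x)=1$. If $s<0$, then $A=\{p\}$ exactly when $d(x,(0,p))=-s$.

It has longest paths. Within our family, any rectangle can be grown from any of its points, longer side first, and can be grown further to $\square$. A longest path from $(s,p)$ to $(s',A')$ with $s'\le0$ goes straight to the point of $A'$ nearest to $p$, and then grows this point to $A'$. If $s'>0$, one increases $s$ and grows the rectangle to $\square$ on passing $s=0$. In particular, $X$ is connected.

Nevertheless, $X$ is not a limit of slabs. Otherwise, by Theorem~\ref{th:closure}, it is the reduction of a Kneser space. The image in $X$ of any $\gamma\in\PP$ runs from $s=-1$ to $s=1$. So it contains a point $(0,A)$ with $|I|+|J|=1/2$, that is, a horizontal or a vertical segment of length $1/2$. It cannot contain both kinds, because its rectangles with $s=0$ are nested by~\eqref{eq:mon}. Both kinds occur, since every point lies on some $\gamma\in\PP$. Hence $\PP$ is disconnected, contrary to Lemma~\ref{lem:fibers}.
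\end{example}

\begin{proof}[Proof of Theorem~\emph{\ref{th:main}}]
Sufficiency follows from Proposition~\ref{prop:kneser} and Theorem~\ref{th:closure}. Conversely, a distinguishing limit $X$ is the reduction of a Kneser space. The quotient map is continuous, preserves $d$, and preserves the order by~\eqref{eq:mon}. So $X$ is connected, and the images of longest paths are longest paths.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th:closure}}]
The implication $(2)\Rightarrow(1)$ is trivial.

\medskip
\emph{Proof of $(3)\Rightarrow(2)$.} We may assume that $X$ is a Kneser space. The Cauchy surface will imitate the set $\PP$ of whole paths. An observer at rest accumulates the proper time of the corresponding path. At finitely many moments the cones open and let the observer change to another path through the same point of $X$.

For $N\ge1$, put $t_i=i/N$, $i\in\mathbb Z$. An \emph{$(N,\eta)$-model} on a closed connected manifold $\Sigma$ consists of a Riemannian metric $h$, two maps
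\[
\Sigma\to\PP,\quad \sigma\mapsto\gamma_\sigma,\qquad\qquad \PP\to\Sigma,\quad\gamma\mapsto\sigma_\gamma,
\]
not necessarily continuous, and, for each $i=0,\dots,N$, a finite family $\FF_i$ of disjoint compact connected subsets of $\Sigma$. We call $\gamma_\sigma$ the \emph{label} of $\sigma$ and require the following.
\begin{enumerate}
\item[(a)] If $\dist_h(\sigma,\sigma')\le2$, then $\rho(\gamma_\sigma,\gamma_{\sigma'})\le\eta$. The label of $\sigma_\gamma$ is within $\eta$ of $\gamma$.
\item[(b)] If $\sigma,\sigma'\in F\in\FF_i$, then $\rho(\gamma_\sigma(t_i),\gamma_{\sigma'}(t_i))\le\eta$.
\item[(c)] If $\gamma(t_i)=\gamma_\sigma(t_i)$, then some $F\in\FF_i$ is at $h$-distance less than $1$ from both $\sigma$ and $\sigma_\gamma$.
\end{enumerate}

\begin{lemma}\label{lem:model}
For all $n\ge2$, $N\ge1$ and $\eta>0$ there is an $(N,\eta)$-model on some $n$-dimensional manifold $\Sigma$. The volume $\vol_h(\Sigma)$ can be made arbitrarily small.
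\end{lemma}

\begin{proof}
Put $\delta=\eta/20$. Cover $\PP$ by open $\delta$-balls with centers in a finite set $V\subset\PP$. Join two centers by an edge if their distance is less than $2\delta$. For a connected set $K\subset\PP$, the centers whose balls meet $K$ span a connected subgraph $V_K$. By Lemma~\ref{lem:fibers}, this applies to $K=\PP$ and to the fibers of the maps $\gamma\mapsto\gamma(t_i)$.

These fibers give finitely many distinct subgraphs $V_K$. Add a separate copy of each of them, and join every copied vertex to its original by an edge. We obtain a finite connected graph. Each vertex $w$ has an original $\bar w\in V$, with $\bar w=w$ for $w\in V$. The originals of adjacent vertices are less than $2\delta$ apart.

Replace each vertex by a very small $n$-sphere and each edge by a thin connecting cylinder of length $1/4$. This gives a closed connected manifold $(\Sigma,h)$ of arbitrarily small volume. The middle spheres of the cylinders cut it into closed pieces $\Sigma_w$ of diameter less than $1/2$. The pieces are connected because $n\ge2$.

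Put $\gamma_\sigma=\bar w$, where $w$ is the first vertex, in some fixed ordering, with $\sigma\in\Sigma_w$. Let $\sigma_\gamma$ be an interior point of $\Sigma_v$, where $v\in V$ and $\rho(v,\gamma)<\delta$. For each fiber $K$ of $\gamma\mapsto\gamma(t_i)$, include in $\FF_i$ the union of the pieces over the copy of $V_K$. Distinct copies are not adjacent, so distinct members of $\FF_i$ are disjoint.

A curve of length at most $2$ meets at most nine middle spheres, which gives (a). The labels on the member of $\FF_i$ associated with $K$ are within $\delta$ of $K$, which gives (b). For (c), let $K$ be the fiber containing $\gamma$ and $\gamma_\sigma=\bar w$, and let $F$ be the associated member. Both $v$ and $\bar w$ belong to $V_K$. So $\Sigma_v$ and $\Sigma_{\bar w}$ meet $F$, while $\Sigma_w$ meets $\Sigma_{\bar w}$.
\end{proof}

\begin{lemma}\label{lem:metric}
For every $\eps>0$ there are $N$ and $\eta$ with the following property. If $\Sigma$ carries an $(N,\eta)$-model, then there are a slab $(M,g)$ over $\Sigma$ and a map $\pi:M\to X$ with $2\eps$-dense image such that $|d_g(a,b)-d(\pi a,\pi b)|\le12\eps$ for all $a,b\in M$.
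\end{lemma}

\begin{proof}
By~\eqref{eq:small}, choose $N$ so that $\rho(\gamma(t),\gamma(t'))\le\eps$ for all paths $\gamma$ whenever $|t-t'|\le1/N$. Then choose $\eta\le\eps/(N+1)$ so that, for all $m\le N$,
\begin{equation}\label{eq:jumps}
x_l\le y_l\ \ (0\le l\le m),\quad \rho(y_l,x_{l+1})\le6\eta\ \ (0\le l<m)
\quad\Longrightarrow\quad \sum_{l=0}^m d(x_l,y_l)\le d(x_0,y_m)+\eps.
\end{equation}
This is possible because counterexamples with $\eta\to0$ would subconverge to a chain violating the reverse triangle inequality.

\emph{Auxiliary metrics.} For each $i$ there is a Riemannian metric $h_i$ on $\Sigma$ with two properties. First, each $F\in\FF_i$ has $h_i$-diameter less than $1$. Second, two points at $h_i$-distance at most $2$ are either within $h$-distance $1$ of each other, or both within $h$-distance $1$ of the same $F\in\FF_i$.

To construct it, choose $0<r\le1/4$ so that the members of $\FF_i$ are at least $4r$ apart. Put $h_i=\lambda^2h$, where $\lambda\ge3/r$ outside their $r$-neighborhoods and $\lambda$ is a small constant on their open $r/2$-neighborhoods. Each $F$ has finite diameter in the intrinsic metric of its connected $r/2$-neighborhood. So the first property holds if the constant is small enough. A curve of $h_i$-length at most $2$ has $h$-length less than $r$ outside the $r$-neighborhoods. It therefore meets at most one of them, and the second property follows.

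By (a) and a partition of unity, there are also smooth functions $w_i:\Sigma\to[0,\max d]$ with
\[
\big|w_i(\sigma)-d(\gamma_\sigma(t_i),\gamma_\sigma(t_{i+1}))\big|\le2\eta .
\]

\emph{The slab.} Let $M=[0,4N+4]\times\Sigma$, with time coordinate $s$. The interval $[4i,4i+4)$ is called \emph{block $i$}; the last block includes its right endpoint. Each block consists of four \emph{stages} of unit length. To the stages of block $i$ we assign the metrics $\hat h=h,h_i,h,h$, in this order.

Let $\beta\ge0$ be a smooth $1$-periodic function that vanishes near the integers and has $\int_0^1\beta=1$. Choose $\kappa>0$ so that the dual metrics satisfy $\kappa h^{-1}\le\hat h^{-1}$ on all stages, and take $0<\kappa'\le\eps/(4N+4)$. Define
\[
g=f^2(ds^2-H_s),\qquad H_s^{-1}=\beta(s)^2\,\hat h^{-1}+\kappa h^{-1},
\]
where $f=\kappa'+\beta(s)w_i(\sigma)$ on the fourth stage of block $i$, and $f=\kappa'$ on the other stages. This metric is smooth. A curve $(s,\sigma(s))$ is admissible if $|\dot\sigma|_{\hat h}\le\beta$, and every admissible curve satisfies $|\dot\sigma|_{\hat h}\le\beta+1$. Thus, during one stage, one can cover $\hat h$-distance $1$ and cannot cover more than $2$.

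Put $\pi(s,\sigma)=\gamma_\sigma(t_i)$ on block $i$. Every point of $X$ lies on some $\gamma\in\PP$, so the image of $\pi$ is $2\eps$-dense by (a). Let $a=(s,\sigma)$ lie in block $i$ and $b=(s',\sigma')$ in block $j$.

\emph{Upper bound.} Take an admissible curve from $a$ to $b$ and extend it to the whole time interval. Let $\gamma_l$ be its label at the beginning of the fourth stage of block $l$. During that stage the label stays within $\eta$ of $\gamma_l$, so $w_l\le d(\gamma_l(t_l),\gamma_l(t_{l+1}))+4\eta$ along the curve.

During the first three stages of block $l$, the value of the label at $t_l$ varies by at most $\eta+3\eta+\eta$, by (a), (b) and the second property of $h_l$. Hence $\rho(\gamma_l(t_{l+1}),\gamma_{l+1}(t_{l+1}))\le6\eta$. The length from $a$ to $b$ is at most $\int f\,ds$, and by~\eqref{eq:jumps} this does not exceed
\[
5\eps+\sum_{l=i}^{j}d(\gamma_l(t_l),\gamma_l(t_{l+1}))\le6\eps+d(\gamma_i(t_i),\gamma_j(t_{j+1})).
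\]
The last two points are within $5\eta$ of $\pi a$ and within $5\eta+\eps$ of $\pi b$, respectively. Since $\eta\le\eps/2$, we get $d_g(a,b)\le d(\pi a,\pi b)+12\eps$.

\emph{Lower bound.} Put $x=\gamma_\sigma(t_{i+1})$ and $y=\gamma_{\sigma'}(t_{j-1})$. Then $d(x,y)\ge d(\pi a,\pi b)-2\eps$, so we may assume $d(x,y)>0$. In this case $x$ is not the last point of $\gamma_\sigma$, and $y$ is not the first point of $\gamma_{\sigma'}$. Therefore
\[
t_{i+1}\le T(x)<T(y)\le t_{j-1}.
\]
Let $\gamma\in\PP$ follow $\gamma_\sigma$ up to $x$, then a longest path to $y$, and then $\gamma_{\sigma'}$. We have $\gamma(t_{i+1})=x$ and $\gamma(t_{j-1})=y$.

Start at $a$ and remain at $\sigma$ until block $i+1$. By (c), the first three stages of this block suffice to reach a set $F$, move across it, and reach $\sigma_\gamma$. Remain there until block $j-1$, move to $\sigma'$ in the same way, and remain there until $b$. This admissible curve has length at least
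\[
\sum_{l=i+1}^{j-2}w_l(\sigma_\gamma)\ge\sum_{l=i+1}^{j-2}d(\gamma(t_l),\gamma(t_{l+1}))-4\eps=d(x,y)-4\eps .
\]
Thus $d_g(a,b)\ge d(\pi a,\pi b)-6\eps$.
\end{proof}

Lemmas~\ref{lem:model} and~\ref{lem:metric} prove (2).

\medskip
\emph{Volumes.} As $\kappa'\to0$, the volume of $g$ tends to a number not exceeding $(N+1)(\max d)^{n+1}\vol_h(\Sigma)$. So it can be made less than $\eps$. Approximate $\mu$ weakly by a finite sum $\sum m_j\delta_{x_j}$. For the model of Lemma~\ref{lem:model}, the map $\pi$ is Borel, and it is within $2\eps$ of $x_j$ on an open subset of some fourth stage. Multiply $H_s$ by a smooth factor $\ge1$, equal to $1$ outside this subset, so as to add the volume $m_j$. This cannot increase $d_g$. It does not affect the curves used for the lower bound, since they are at rest during fourth stages. This proves the assertion about $\mu$.

\medskip
\emph{Proof of $(1)\Rightarrow(3)$.} We may assume that $X$ is distinguishing. Let slabs $(M_k,d_k)$ converge to $X$ by means of maps $\pi_k$. We build a finer limit that also remembers causal futures and pasts.

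Choose a dense sequence $z_j\in X$ and points $a_{jk}\in M_k$ with $\pi_ka_{jk}\to z_j$. Consider sequences $f=(f_k)$ of continuous functions $f_k:M_k\to\R$. Let $\mathcal E$ be the smallest set of such sequences that contains the rational constants, $(d_k(a_{jk},\cdot))$ and $(d_k(\cdot,a_{jk}))$, and is closed under sums, products and the operations
\[
f\mapsto f^\pm,\qquad f^\pm_k(a)=\max_{J^\pm(a)}f_k .
\]
The functions $f_k^\pm$ are continuous by Remark~\ref{rem:slabs}. The set $\mathcal E$ is countable, and each of its elements is uniformly bounded. So $\iota_k(a)=(f_k(a))_{f\in\mathcal E}$ defines continuous maps of all $M_k$ into one compact metrizable product $Q$ of segments.

Pass to a subsequence along which the compact sets
\[
\big\{\big(\iota_ka,\ \iota_kJ^+(a),\ \iota_kJ^-(a)\big)\ \big|\ a\in M_k\big\}
\]
converge in the Hausdorff metric. Then $\iota_kM_k$ converges to a connected compact set $\tilde X\subset Q$. We write $a_k\to x$ if $\iota_ka_k\to x$.

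A triple $(x,K^+,K^-)$ in the limit is determined by $x$. Indeed, let $P$ be a rational polynomial in the coordinates of $Q$. Then $f=(P\circ\iota_k)$ belongs to $\mathcal E$, and $\max_{K^\pm}P$ is the coordinate of $x$ with index $f^\pm$. By the Stone--Weierstrass theorem, these numbers determine $K^\pm$. We obtain continuous set-valued maps $J^\pm$ on $\tilde X$ such that, also along subsequences,
\begin{equation}\label{eq:lift}
a_k\to x\quad\Longrightarrow\quad\iota_kJ^\pm(a_k)\to J^\pm(x).
\end{equation}

Write $x\le y$ if $y\in J^+(x)$, or equivalently $x\in J^-(y)$. This relation is closed and reflexive. By~\eqref{eq:lift}, any finite chain starting at $x$ is a limit of causal chains starting at any prescribed $a_k\to x$. Hence the relation is transitive. It is also antisymmetric. Indeed, the initial elements of $\mathcal E$ and all elements $f^\pm$ are non-decreasing or non-increasing for the causal orders, and every element is a polynomial in these.

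If $a_k\to x$, the coordinates of $x$ determine $d(z_j,p)$ and $d(p,z_j)$ for every limit point $p$ of $\pi_ka_k$. These functions embed $X$. So $q(x)=\lim\pi_ka_k$ is a well-defined continuous surjection $\tilde X\to X$. Put
\[
\tilde d(x,y)=d(qx,qy)=\lim d_k(a_k,b_k),\qquad a_k\to x,\quad b_k\to y.
\]
Lifting chains shows that $\tilde X$ is a causal space, and its reduction is $X$. If $\tilde d(x,y)>0$, then longest paths from $a_k$ to $b_k$ subconverge to a path from $x$ to $y$. By antisymmetry, distinct points of this path are eventually approximated in the correct order. Hence the path is longest.

It remains to check the funnels, and by symmetry we treat only future ones. Fix $a_k\to x$. Let $\mathcal S(x)$ be the set of paths from $x$ to points $y$ with $J^+(y)=\{y\}$. We claim that $\mathcal S(x)$ is the Hausdorff limit of the connected families $\iota_k\PP^+(a_k)$.

By~\eqref{eq:lift}, every subsequential limit of members of these families lies in $\mathcal S(x)$. Conversely, let $\gamma\in\mathcal S(x)$, and take a fine subdivision $x=x_0\le\dots\le x_m=y$ of it. Lift this chain starting from $a_k$, join the lifted points by admissible curves, and continue to the last slice of $M_k$. Every limit point of these curves lies between two consecutive points $x_l$ or in $J^+(y)=\{y\}$. By~\eqref{eq:small}, the curves are close to $\gamma$ for all large $k$. This proves the claim.

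Thus $\mathcal S(x)$ is a non-empty connected subset of $\PP^+(x)$, for every $x$. Any path in $\PP^+(x)$ can therefore be prolonged to an element of $\mathcal S(x)$. Prolonging it gradually, we remain in $\PP^+(x)$. So this funnel is connected, and $\tilde X$ is a Kneser space.
\end{proof}

\section{Slabs with a prescribed Cauchy surface}\label{sec:fixed}

The manifolds of Lemma~\ref{lem:model} have many handles. For a smooth limit, one can say exactly which Cauchy surfaces of dimension at least three may be used instead.

\begin{theorem}\label{th:fixed}
Let $X$ be a slab over $S$, and let $\Sigma$ be a closed connected manifold with $\dim\Sigma\ge3$. Then $X$ is a limit of slabs over $\Sigma$ if and only if some continuous map $\Sigma\to S$ is surjective on fundamental groups. The condition is necessary in every dimension of $\Sigma$.
\end{theorem}

For example, every slab with a simply connected Cauchy surface, of any dimension, is a limit of metrics on $[0,1]\times S^3$. A slab over the two-torus is not a limit of slabs over the circle, so Theorems~\ref{th:main} and~\ref{th:closure} fail for $n=1$.

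\begin{proof}
We use the following theorem of Walsh~\cite{walsh}. A map from a compact connected PL manifold of dimension at least three to a compact connected absolute neighborhood retract is homotopic to a monotone surjection if it is surjective on fundamental groups.

The set $\UU$ of Remark~\ref{rem:slabs} is an absolute retract~\cite{dugundji}. So our condition gives a monotone surjection $\Sigma\to S\times\UU$. Compose it with the map that assigns the trajectory to an initial point and a control. We get a continuous surjection $\Sigma\to\PP$, $\sigma\mapsto\gamma_\sigma$. The pairs in $S\times\UU$ whose trajectory passes through a given point form a set homeomorphic to $\UU$. Therefore the maps $\psi_i(\sigma)=\gamma_\sigma(t_i)$ have connected fibers.

Given $N$ and $\eta$, let $\sigma_\gamma$ be any preimage of $\gamma$, and take $h$ so large that (a) holds. The open $1$-neighborhood of a fiber of $\psi_i$ contains the fibers over all nearby points. By compactness, there is a finite family $\FF_i$ of fibers such that every fiber lies in the open $1$-neighborhood of one of them. Then (b) and (c) hold, and Lemma~\ref{lem:metric} proves sufficiency.

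Conversely, let slabs $(M_k,d_k)$ over $\Sigma$ converge to $X$. Definition~\ref{def:space} gives
\begin{equation}\label{eq:rho}
|\rho_d(\pi_ka,\pi_kb)-\rho_{d_k}(a,b)|\le4\eps_k .
\end{equation}
So the local oscillation of $\pi_k$ tends to zero uniformly. Embed $X$ as a neighborhood retract in a Euclidean space. Averaging $\pi_k$ by a partition of unity and retracting, we may assume that $\pi_k$ is continuous.

Take a loop in the middle slice of $X$ and $\eps>0$. Subdivide the loop by points $x_i$ so finely that there are points $z_i$ with $d(x_i,z_i)>0$ and $d(x_{i+1},z_i)>0$, and with the arc from $x_i$ to $x_{i+1}$ within $\rho_d$-distance $\eps$ of $z_i$. Choose $a_i,c_i\in M_k$ whose images are $\eps_k$-close to $x_i,z_i$. For large $k$ there are admissible curves from $a_i$ and from $a_{i+1}$ to $c_i$. Together they form a loop in $M_k$.

By~\eqref{eq:mon}, $a\le e\le c$ implies $\rho_{d_k}(e,c)\le\rho_{d_k}(a,c)$. By~\eqref{eq:rho}, the images of the two curves ending at $c_i$ stay within $2\eps$ of $z_i$ for large $k$. For small $\eps$, the image of the new loop is therefore homotopic to the original one, the base points being joined by a short arc. Apply this to finitely many generators of the fundamental group of $X$, with the same $x_1$ and $a_1$. It follows that $\pi_k$ is surjective on fundamental groups for large $k$.
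\end{proof}

\section{Sub-Lorentzian structures}\label{sec:sub}

We recall the setting of~\cite{lp}. A \emph{regular sub-Lorentzian structure} on a connected manifold $M$ consists of pointed convex cones $C^+_x\subset T_xM$, whose union is closed, and an upper semicontinuous function $\nu:TM\to\R\cup\{-\infty\}$. On each fiber, the \emph{anti-norm} $\nu$ is concave, positively homogeneous, non-negative on $C_x^+$ and equal to $-\infty$ outside it. The distance $\dist_{SL}(x,y)$ is the supremum of $\int\nu(\dot\gamma)\,dt$ over Lipschitz curves from $x$ to $y$ with $\dot\gamma\in C^+$.

This distance need not be continuous, so we use a different construction. It keeps the manifold fixed.

\begin{theorem}\label{th:sub}
Let $(M,C^+,\nu)$ be a regular sub-Lorentzian manifold with $\dim M\ge3$ and $C_x^+\ne\{0\}$ for all $x$. Suppose that there are a complete Riemannian metric with distance $\dist_R$, a point $o\in M$ and a smooth function $T$ such that
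\begin{equation}\label{eq:growth}
|\xi|\le(1+\dist_R(o,x))\,dT(\xi)\qquad\text{for all }\xi\in C_x^+ .
\end{equation}
Then there are smooth Lorentzian metrics $g_k$ on $M$, for which the level sets of $T$ are spacelike Cauchy surfaces, such that
\[
\dist_{g_k}(x,y)\to\dist_{SL}(x,y)\quad\text{in }[-\infty,\infty)\qquad\text{for all }x,y\in M.
\]
If $d_{SL}=\max(\dist_{SL},0)$ is continuous, then $d_{g_k}\to d_{SL}$ uniformly on compact sets.
\end{theorem}

\begin{example}
Condition~\eqref{eq:growth} is the hypothesis of~\cite[Theorem~1]{lp}, with the time form written as $dT$. By the proof of~\cite[Corollary~1]{lp}, it holds on a Carnot group for every closed pointed convex cone in the first layer. So, in dimension at least three, the left-invariant distance defined by any such non-zero cone and any anti-norm is a pointwise limit of globally hyperbolic Lorentzian distances. The cone may, for instance, be polyhedral.
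\end{example}

\begin{proof}[Proof of Theorem~\emph{\ref{th:sub}}]
\emph{Step 1: the class of metrics.} In the affine bundle $B=\{\xi\in TM\mid dT(\xi)=1\}\times\R$, consider the closed set $V=\{(\xi,\zeta)\mid\zeta\le\nu(\xi)\}$. Its fibers are non-empty and convex. Its part $V_+=V\cap\{\zeta\ge0\}$ is compact over compact subsets of $M$.

For each $p\in B\setminus V$ there is a continuous function on $B$, affine on fibers and non-decreasing in $\zeta$, that is positive at $p$ and negative on $V$. To obtain it, separate $p$ from $V$ in its fiber, extend to nearby fibers using compactness of $V_+$, and interpolate with the constant $-1$. By the Lindel\"of property, countably many such functions $a_j$ satisfy $V=\{a_j\le0\text{ for all }j\}$. Choose a continuous function $b$ with $\zeta<b(x)$ on $V$, and put
\[
V^k=\big\{a_1<0,\ \dots,\ a_k<0,\quad |\xi|<2(1+\dist_R(o,x)),\quad\zeta<b(x)\big\}.
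\]
For fixed $k$, take a smooth function $r>0$ on $M$ so small that $V$ lies in the open, fiberwise convex set
\[
\Omega=\big\{(\xi,\zeta)\ \big|\ (\xi+u,\zeta)\in V^k\text{ for all }u\in\ker dT,\ |u|\le r\big\}.
\]
Every smooth section $(W,f)$ of $\Omega$ with $f>0$ defines a Lorentzian metric
\begin{equation}\label{eq:g}
g(\xi,\xi)=f^2\big(dT(\xi)^2-r^{-2}|\xi-dT(\xi)W|^2\big).
\end{equation}
Its admissible vectors with $dT(\xi)=1$ satisfy $(\xi,\sqrt{g(\xi,\xi)})\in V^k$. By the bound on $|\xi|$ and completeness, $T$ takes all real values on an inextendible admissible curve. So the level sets of $T$ are Cauchy surfaces.

\emph{Step 2: upper bound.} For any metrics $g_k$ of this form and any $(x_k,y_k)\to(x,y)$,
\begin{equation}\label{eq:limsup}
\limsup\dist_{g_k}(x_k,y_k)\le\dist_{SL}(x,y).
\end{equation}
Indeed, parametrize $g_k$-admissible curves $\gamma_k$ from $x_k$ to $y_k$ by $T$, and let $z_k(t)$ be the length accumulated by time $t$. The pairs $(\gamma_k,z_k)$ stay in a compact set and are uniformly Lipschitz. A subsequence converges uniformly to $(\gamma,z)$, with weak convergence of derivatives in charts. Since $a_j$ is affine on fibers, $a_j(\dot\gamma,\dot z)\le0$ almost everywhere for every $j$. Thus $\dot z\le\nu(\dot\gamma)$, which gives~\eqref{eq:limsup}. The same argument shows that $\dist_{SL}$ is upper semicontinuous and less than $+\infty$.

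\emph{Step 3: a finite system of arcs.} Fix $k$ and the compact set
\[
K=\big\{(x,y)\ \big|\ \dist_R(o,x),\dist_R(o,y)\le k,\quad T(y)-T(x)\ge1/k,\quad\dist_{SL}(x,y)\ge0\big\}.
\]
We will find a metric $g_k$ of the form~\eqref{eq:g} with
\begin{equation}\label{eq:liminf}
\dist_{g_k}\ge\dist_{SL}-2/k\qquad\text{on }K.
\end{equation}
Both assertions of the theorem follow from~\eqref{eq:limsup} and~\eqref{eq:liminf}, since all these distances vanish on the diagonal.

By a partition of unity, choose a section $(W_0,f_0)$ of $\Omega$ with $f_0>0$. For $(x,y)\in K$, take a curve $\gamma$ from $x$ to $y$ of sub-Lorentzian length greater than $\dist_{SL}(x,y)-1/k$. Parametrize it by $T$, and work in a chart around it with first coordinate $T$.

Mollify $\gamma$ and $\nu(\dot\gamma)$ at scale $\delta$ on $[T(x)+\delta,T(y)-\delta]$. Correct the curve by an affine function of size $O(\delta)$ so that it runs from $x'=e^{\delta W_0}x$ to $y'=e^{-\delta W_0}y$. Add $\delta$ to the mollified function. We obtain a smooth arc $c$ and a smooth function $\zeta>0$. Since $V_+$ is compact over compact sets and has convex fibers, the distance from $(\dot c,\zeta)$ to $V_+$ tends to zero uniformly as $\delta\to0$. Fix $\delta$ so that
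\[
(\dot c,\zeta)\in\Omega,\qquad\int\zeta\,dt>\dist_{SL}(x,y)-1/k.
\]

Around the trajectory of $W_0$ from $x$ to $x'$, take coordinates $(t,q)$ with $t=T$ and $W_0=\partial_t$. Consider the fields $Y_u=\partial_t+u\cdot\partial_q$ with constant $\|u\|\le\theta$. Choose $\theta>0$ and neighborhoods $O_x$ of $x$ and $O_{x'}$ of $x'$ with the following properties:
\begin{itemize}
\item up to time $\sup_{O_{x'}}T$, the trajectories of the fields $Y_u$ from $O_x$ stay in a compact subset of the chart on which $|Y_u-W_0|\le r/2$;
\item any $p\in O_x$ is joined to any $p'\in O_{x'}$ by such a trajectory with $\|u\|\le\theta/2$, in time at least $\delta/2$.
\end{itemize}
Choose $O_y$ and $O_{y'}$ in the same way, with time reversed. By upper semicontinuity we may assume that $\dist_{SL}\le\dist_{SL}(x,y)+1/k$ on $O_x\times O_y$.

Finitely many sets $O_x\times O_y$ cover $K$. Since $\dim M\ge3$, a $C^1$-small perturbation makes the corresponding arcs pairwise disjoint. Their ends remain in $O_{x'}$ and $O_{y'}$, and $(\dot c,\zeta)$ remains in $\Omega$. Let $E$ be the union of the arcs. Choose a section $(W_1,f_1)$ of $\Omega$ with $f_1>0$ that equals $(\dot c,\zeta)$ along each arc. Let $\chi_m:M\to[0,1]$ be smooth functions equal to $1$ on $E$, with supports shrinking to $E$. Consider the metric~\eqref{eq:g} given by
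\[
(W,f)=(1-\chi_m)(W_0,f_0)+\chi_m(W_1,f_1).
\]
Each arc is admissible for it and has length $\int\zeta\,dt$.

\emph{Step 4: reaching the arcs.} To prove~\eqref{eq:liminf}, it suffices to show that for large $m$ every point of $O_{x'}$ is reachable from every point of $O_x$. The argument for $O_{y'}$ and $O_y$ is symmetric. For a small constant $\lambda>0$, independent of $m$, the fields
\[
Y_u^m=Y_u+(1-\lambda)\chi_m(W_1-Y_u)
\]
are admissible near the compact set chosen above, because
\[
Y_u^m-W=(1-\chi_m)(Y_u-W_0)+\lambda\chi_m(Y_u-W_1).
\]

Their trajectories converge to those of $Y_u$, uniformly in $u$ and in the initial point. Indeed, any limit $\alpha$ of such trajectories satisfies $\dot\alpha=Y_u+\omega(t)(W_1-Y_u)$, where $0\le\omega\le1-\lambda$ and $\omega=0$ when $\alpha(t)\notin E$. At almost every $t$ with $\alpha(t)\in E$ we have $\dot\alpha=W_1$, since $\alpha$ and the arcs are both parametrized by $T$. At such times $(1-\omega)(W_1-Y_u)=0$, so $W_1=Y_u$. Hence $\dot\alpha=Y_u$ almost everywhere.

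For $p\in O_x$ and $p'\in O_{x'}$, the trajectory of $Y_u^m$ from $p$ therefore has, at time $T(p')$, the coordinate
\[
q(p)+(T(p')-T(p))\,u+e_m(u).
\]
Here $e_m$ is continuous and tends to zero uniformly in $u,p,p'$. For large $m$, Brouwer's theorem gives $u$ with $\|u\|\le\theta$ for which this coordinate equals $q(p')$.
\end{proof}

\begin{corollary}
In Theorem~\emph{\ref{th:sub}}, suppose that $d_{SL}$ is continuous and $S=T^{-1}(0)$ is compact. Let $\Sigma$ be a closed connected manifold of dimension at least three with a map to $S$ that is surjective on fundamental groups. Then $(T^{-1}[0,1],d_{SL})$ is a limit of slabs over $\Sigma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:sub}, this space is a limit of slabs over $S$. Apply Theorem~\ref{th:fixed} to each of them and take a diagonal sequence.
\end{proof}

\section{Discussion of the Result}

Limits of globally hyperbolic spacetimes were first studied by Noldus~\cite{noldus2}, who observed that their causal structure can be complicated. Minguzzi and Suhr~\cite{ms} proved that the existence of longest paths passes to Gromov--Hausdorff limits; see~\cite{bms} for the unbounded case. This is essentially the necessity part of Theorem~\ref{th:main}. They also approximated Lorentzian metric spaces by finite ones. To our knowledge, approximation of general such spaces by smooth spacetimes, and the description of all limits, are new.

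The sufficiency part applies to the Lorentzian length spaces of Kunzinger and S\"amann. In a globally hyperbolic one, the distance is finite and continuous and longest curves exist~\cite[Theorems~3.28 and~3.30]{ks}. A compact connected region between two levels of a time function is then an approximating causal space with longest paths. By Proposition~\ref{prop:kneser} and Theorem~\ref{th:closure}, it is a limit of smooth four-dimensional slabs, together with any finite Borel measure on it.

Our statements have Riemannian predecessors. Theorem~\ref{th:main} corresponds to the theorem of Cassorla~\cite{cassorla}, Theorem~\ref{th:fixed} to that of Ferry and Okun~\cite{fo}, and Theorem~\ref{th:sub} to the density of Riemannian metrics among Finsler metrics~\cite{bbf}. From these works we took the ideas of thickening a graph, of using maps with connected fibers, and of concentrating a metric along thin channels. The new points are that the first two are applied to the space of paths, and that Kneser's property is what makes this possible. The description of an anti-norm by the convex set $V$, and the compactness argument for~\eqref{eq:limsup}, follow~\cite{lp}. Outer approximation by wider Lorentz--Finsler structures appears in~\cite{minguzzi}. Closing a family of functions under $f\mapsto f^\pm$ imitates the topological models of modal logic~\cite{esakia}.

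The results have three limitations. The approximating metrics are not required to satisfy any curvature bound or energy condition. For spaces that are not approximating, condition~(3) of Theorem~\ref{th:closure} refers to an auxiliary space, and we have no criterion in terms of $d$ alone. Finally, for a fixed Cauchy surface we have characterized only the smooth limits.

\begin{thebibliography}{99}

\bibitem{bee}
J.\,K.~Beem, P.\,E.~Ehrlich, K.\,L.~Easley. Global Lorentzian Geometry. 2nd ed. Marcel Dekker (1996)

\bibitem{lp}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev. Existence theorem for sub-Lorentzian problems. arXiv:2401.07975 (2024)

\bibitem{ks}
M.~Kunzinger, C.~S\"amann. Lorentzian length spaces. Ann. Global Anal. Geom. 54, 399--447 (2018)

\bibitem{ms}
E.~Minguzzi, S.~Suhr. Lorentzian metric spaces and their Gromov--Hausdorff convergence. Lett. Math. Phys. 114, 73 (2024)

\bibitem{noldus1}
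J.~Noldus. A Lorentzian Gromov--Hausdorff notion of distance. Class. Quantum Grav. 21, 839--850 (2004)

\bibitem{muller}
O.~M\"uller. Lorentzian Gromov--Hausdorff theory and finiteness results. Gen. Relativ. Gravit. 54, 117 (2022)

\bibitem{cassorla}
M.~Cassorla. Approximating compact inner metric spaces by surfaces. Indiana Univ. Math. J. 41, 505--513 (1992)

\bibitem{nachbin}
L.~Nachbin. Topology and Order. Van Nostrand (1965)

\bibitem{bgh}
A.~Burtscher, L.~Garc\'ia-Heveling. Time functions on Lorentzian length spaces. arXiv:2108.02693 (2021)

\bibitem{filippov}
A.\,F.~Filippov. Differential Equations with Discontinuous Righthand Sides. Kluwer (1988)

\bibitem{walsh}
J.\,J.~Walsh. Monotone and open mappings onto ANR's. Proc. Amer. Math. Soc. 60, 286--289 (1976)

\bibitem{dugundji}
J.~Dugundji. An extension of Tietze's theorem. Pacific J. Math. 1, 353--367 (1951)

\bibitem{noldus2}
J.~Noldus. The limit space of a Cauchy sequence of globally hyperbolic spacetimes. Class. Quantum Grav. 21, 851--874 (2004)

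\bibitem{bms}
A.~Bykov, E.~Minguzzi, S.~Suhr. Lorentzian metric spaces and GH-convergence: the unbounded case. arXiv:2412.04311 (2024)

\bibitem{fo}
S.\,C.~Ferry, B.\,L.~Okun. Approximating topological metrics by Riemannian metrics. Proc. Amer. Math. Soc. 123, 1865--1872 (1995)

\bibitem{bbf}
A.~Braides, G.~Buttazzo, I.~Fragal\`a. Riemannian approximation of Finsler metrics. Asymptot. Anal. 31, 177--187 (2002)

\bibitem{minguzzi}
E.~Minguzzi. Causality theory for closed cone structures with applications. Rev. Math. Phys. 31, 1930001 (2019)

\bibitem{esakia}
L.\,L.~Esakia. Topological Kripke models. Soviet Math. Dokl. 15, 147--151 (1974)

\end{thebibliography}
\end{document}
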